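# A Polynomial-Time Online Algorithm for Joint Parameter and State Estimation in Smoothed Sparse Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an observer learn an unknown $N$-state temporal model, and track its state, from one stream of noisy bits in time polynomial in $N$? We prove that it can in a smoothed setting. The transition graph is arbitrary and unknown, subject to bounded degree, strong connectivity through transitions of constant probability, and polynomial hitting times. The sensors' firing probabilities are arbitrary up to independent perturbations of constant width. We show that (a) a single binary sensor suffices if every holding probability exceeds $1/2$ by a constant, and $1/2$ cannot be lowered; (b) a number of binary sensors independent of $N$ suffices whenever the transition matrix has a polynomially bounded inverse. With high probability, the algorithm recovers all parameters and then matches the exact filter to any prescribed expected error, uniformly in time. The earlier smoothed guarantee needed observations of dimension $N^{\Omega(1)}$.

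## 1 Introduction

Online algorithms for joint parameter and state estimation rarely come with bounds that are polynomial in the size of the model [10]. Erol, Wu, Li and Russell [6] propose the Assumed Parameter Filter as a general-purpose method. They test it on a simultaneous localization and mapping (SLAM) problem from [15], in which a robot has slipping wheels and one noisy binary sensor. Their analysis is asymptotic, concerns a fixed continuous parameter, and assumes identifiability. It leaves open whether any online method can learn such a model efficiently as the map grows.

We answer this question for randomly perturbed sensors, in a setting where the robot knows much less. It is given neither the layout of the world nor its own motion model, and it has no odometry.

**State space models:** The hidden state $X_t\in\{1,\dots,N\}$ is a Markov chain with transition matrix $P$ and any initial law. The observation $Y_t\in\{0,1\}^m$ holds the readings of $m$ sensors. Given the states, all readings are independent, and

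$$X_t\mid x_{t-1}\sim P(x_{t-1},\cdot),\qquad Y_t(a)\mid x_t\sim\mathrm{Bernoulli}(\theta_{x_t}(a)),\quad a=1,\dots,m.$$

The static parameters are $\theta$ and $P$, including the support of $P$. We want to estimate both from a single trajectory, together with the filtering distribution of $X_t$. The number $m$ stays fixed as $N$ grows.

**Existing algorithms:** Spectral methods [14, 8, 3] run in polynomial time when the emission matrix has rank $N$ and is well conditioned. This requires at least $N$ output symbols. Without nonsingularity assumptions, learning is at least as hard as learning parity with noise [14]. Recent algorithms avoid rank conditions by querying conditional distributions [13, 11], which a passive observer cannot do.

With few symbols, generic models are still identifiable [2], and windows of length $O(\log N)$ suffice [9]. The sample complexity then depends on a least singular value, which genericity does not bound.

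Two papers bound this singular value and are the closest to ours. Sharan, Kakade, Liang and Valiant [16] treat sparse, well-conditioned chains with little mass on short cycles, whose emission laws have small random supports. This excludes a robot that often stays in place, and a sensor that can return either value in every cell. They also prove an impossibility result for graphs of large degree. Bhaskara, Chen, Perreault and Vijayaraghavan [5] give a smoothed analysis [18] for sparse chains, with observations of dimension $N^{\Omega(1)}$.

In related settings, map learning has been analyzed with recognizable landmarks [4], and scenery reconstruction with a known lattice or group [12, 7].

**Contribution:** For smoothed sparse models satisfying the assumptions of Section 2.2, we bound the singular value below by $N^{-O(1)}$ with $m$ constant. If the chain holds with probability bounded above $1/2$, then $m=1$ is enough. To our knowledge, this is the first polynomial guarantee for learning an unknown sparse transition graph from one noisy binary sensor. The estimator is a standard spectral method. The new part is the conditioning bound, Theorem 1.

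## 2 The Window-Count Filter (WCF)

WCF counts the windows of $2L+1$ consecutive observations, where $L=O(\log N)$. The table has $N^{O(1)}$ entries, and each observation increments one of them. At time $T$ the table is converted into parameter estimates, which then drive a periodically restarted forward filter.

---
**Algorithm 1: Window-Count Filter**

**Input:** the stream $y_0,y_1,\dots$, and $N,L,T,w$. **Output:** $\hat P$, $\hat\theta$, and filters $\hat p_t$.

1. Up to time $T$, count windows. Form the frequencies $\hat\mu,\hat H,\hat H_0,\dots,\hat H_m$ of Section 2.1.
2. Let $U,V$ hold the top $N$ left and right singular vectors of $\hat H$. Put $\hat K_a=(U^T\hat H_aV)(U^T\hat HV)^{-1}$ and $\hat J_a=\hat K_0^{-1}\hat K_a$.
3. Let the columns of $\hat\Phi$ be the eigenvectors of $\hat J_1$, in increasing order of eigenvalue. Scale them so that $\hat\Phi\mathbf 1=U^T\hat\mu$.
4. Put $\hat P=\hat\Phi^{-1}\hat K_0\hat\Phi$ and $\hat\theta_x(a)=(\hat\Phi^{-1}\hat J_a\hat\Phi)(x,x)$. Project the rows of $\hat P$ onto the simplex and clip $\hat\theta$ to $[0,1]$.
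5. At each time $T+1+jw$, $j\ge0$, start a forward filter with parameters $(\hat P,\hat\theta)$ and a uniform prior. Run it for $2w$ steps. Report the oldest running filter as $\hat p_t$.

If an operation is undefined, return any valid value.

---

### 2.1 Window probabilities

Let $\pi$ be the stationary law. For words $u,v$ of $L$ observations, define

$$F(u,x)=\mathbb P_\pi(Y_{1:L}=u,\ X_L=x),\qquad B(x,v)=\mathbb P(Y_{1:L}=v\mid X_1=x).$$

Consider a stationary window of length $2L+1$. Let $\mu(u)$ be the probability that it begins with $u$, and $H(u,v)$ the probability that it begins with $uv$. Let $H_0(u,v)$ be the probability that it begins with $u$ and ends with $v$. For $a\ge1$, the entry $H_a(u,v)$ additionally requires sensor $a$ to fire at the middle time.

Put $\Theta_0=I$ and $\Theta_a=\mathrm{diag}(\theta_x(a))$. The Markov property gives

$$\mu=F\mathbf 1,\qquad H=FPB,\qquad H_a=FP\Theta_aPB.\tag{1}$$

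Steps 2–4 invert (1) in the manner of [14, 8, 3]. Their accuracy is governed by the $N$th singular values $\sigma_N(F)$ and $\sigma_N(B)$.

### 2.2 Finite-time performance for WCF

Fix constants $\Delta\ge2$ (an integer), $\kappa\in(0,1)$, $\beta\ge1$ and $b\ge1$. Let $N\ge\Delta$. We always assume the following.

- **(S) Sparse dynamics.** Every row and column of $P$ has at most $\Delta$ nonzero entries. The pairs with $P(x,y)\ge\kappa$ form a strongly connected digraph. All expected hitting times are at most $N^b$.
- **(R) Perturbed sensors.** After $P$ is fixed, the numbers $\theta_x(a)$ are drawn independently. Each has a density on $[0,1]$ bounded by $\beta$.

The densities may differ. For example, an adversary may choose an interval of length $1/\beta$ for each firing probability, which is then drawn uniformly from that interval.

We also assume one of the following.

- **(A) One sensor.** Here $m\ge1$. Either $P(x,x)\ge\frac12+\kappa$ for all $x$, or $P$ is reversible and all its eigenvalues have modulus at least $\kappa$.
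- **(B) Constantly many sensors.** Here $\|P^{-1}\|\le N^b$ and $m\ge m_0$, where $m_0$ depends only on $\Delta,\kappa,\beta,b$.

Constants written $C$ or hidden in $O(\cdot)$ depend only on $\Delta,\kappa,\beta,b,m$, and may change from line to line. The algorithm is given $N$ and these constants.

**Theorem 1.** *Assume (S), (R), and either (A) or (B). There are constants $C_1,C$ such that, for $L=\lceil C_1\log N\rceil$, with probability at least $1-N^{-b}$ over $\theta$,*

$$\sigma_N(F)\ge N^{-C},\qquad\sigma_N(B)\ge N^{-C},\qquad\min_{x\ne y}|\theta_x(1)-\theta_y(1)|\ge N^{-C}.\tag{2}$$

States can only be recovered up to renaming. In the next two theorems we number them in increasing order of $\theta_x(1)$.

**Theorem 2 (parameters).** *Under the assumptions of Theorem 1, fix $\theta$ satisfying (2). Let $\varepsilon,\delta\in(0,1)$ and $T\ge N^C/(\varepsilon^2\delta)$. For any initial law, with probability at least $1-\delta$,*

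$$\max_x\|\hat P(x,\cdot)-P(x,\cdot)\|_1\le\varepsilon,\qquad\max_x\|\hat\theta_x-\theta_x\|_1\le\varepsilon.$$

*WCF uses $N^{O(1)}$ counters, and Steps 2–4 take time polynomial in $N/\varepsilon$.*

**Theorem 3 (states).** *Under the assumptions of Theorem 1, fix $\theta$ satisfying (2). Let $p_t$ be the law of $X_t$ given $Y_{0:t}$, computed with the true parameters and initial law. For each $\varepsilon\in(0,1)$ there are $T,w\le(N/\varepsilon)^C$, determined by $N$, $\varepsilon$ and the constants, such that*

$$\sup_{t>T+w}\ \mathbb E\|\hat p_t-p_t\|_1\le\varepsilon.$$

*Step 5 takes $O(N^2)$ operations per observation.*

The proofs are in Appendices A–D.

### 2.3 Special cases: many sensors and one sensor

To prove Theorem 1 we construct, for each state $x$, a polynomially bounded function of a window whose conditional mean is nearly the indicator of $x$. The function may depend on the true parameters, since WCF never computes it.

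**Many sensors:** As in [16], we recognize $x$ by the emissions along a path of logarithmic length. The difficulty is that competing paths may follow the chosen one and leave it only near the end. Among $N$ states, some such branches will have almost the same emissions as the chosen path.

We remove all these branches exactly, using signed weights that vanish on every exit from the path. What remains on other states comes from paths that are in the wrong place at every step, and their total weight is polynomially small. The weights have heavy tails, so we estimate fractional moments, a device from localization theory [1].

**One sensor:** The weights are now polynomials in $\Theta_1$, whereas a single reading supplies only its first power. Under (A), the identity $\Theta_1^2=\Theta_1PP^{-1}\Theta_1$ and a geometric series for $P^{-1}$ simulate repeated readings at one state. This resembles probabilistic error cancellation [19].

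Truncating each of the $O(\log N)$ series separately would give windows of length $O(\log^2N)$. We truncate their total degree instead, which keeps the window logarithmic.

## 3 Examples

### 3.1 Simultaneous localization and mapping

Let the world be any connected undirected graph on $N$ cells, with degrees less than $\Delta$ and arbitrary Boolean labels. In each cell the robot slips and stays in place with an unknown probability in $[\frac12+\kappa,1-\kappa]$. Otherwise it moves to a uniformly chosen neighbor. It reads the label of its cell with an error rate that is drawn once per cell, independently and uniformly from a fixed interval $[e_1,e_2]$ with $0\le e_1<e_2<\frac12$.

Hitting times are at most $\Delta N^2/\kappa$. Hence (S), (R) and (A) hold with $\kappa/\Delta$ in place of $\kappa$. Apply Theorem 2 with $\delta=1/N$ and a small constant $\varepsilon$, then threshold $\hat P$ and $\hat\theta$. After $N^{O(1)}$ steps, the labeled graph is recovered exactly, up to isomorphism, with probability at least $1-2/N$. Theorem 3 then gives localization within any prescribed error of what the true model allows.

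### 3.2 The threshold one half

Fix $q\in(0,\frac12)$. Let $Q$ be the symmetric nearest-neighbor walk on a cycle, with holding probability $2q$. Split each cell $i$ into $(i,0)$ and $(i,1)$, and put $P((i,e),(i',e'))=Q(i,i')/2$. This chain satisfies (S), and every holding probability equals $q$.

Start the chain uniformly. Its second coordinates are then independent fair bits, independent of the first coordinates. With one sensor, the law of the stream therefore depends on $\theta$ only through the sums $\theta_{(i,0)}(1)+\theta_{(i,1)}(1)$. For uniform $\theta$, the differences remain continuously distributed given the entire stream. No estimator is consistent, so the number $\frac12$ in (A) cannot be lowered.

### 3.3 Limitations

The exponents, and $m_0$, are large and have not been optimized. WCF gives point estimates of the parameters, not their posterior. Assumption (R) excludes Boolean maps with exactly the same error rate in every cell. We do not know whether one sensor suffices for every $P$ that satisfies (S) and $\|P^{-1}\|\le N^b$.

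# Appendix

Unmarked norms are Euclidean norms or the corresponding operator norms. We write $\mathbf e_x$ for the indicator vector of $x$. By Kac's formula and (S), $\pi_{\min}:=\min_x\pi(x)\ge1/(1+N^b)$.

## A Selectors

Let $x$ be a state, and let $Z$ be a set of fewer than $\Delta$ other states. We define a function $f$ on the states, the *selector* for $(x,Z)$, and a number $c(f)\ge1$, its *price*. Almost surely, $f(x)=1$ and $f$ vanishes on $Z$.

**Case (A).** Use only the first sensor, and abbreviate $\theta_y(1)$ to $\theta_y$. For an integer $D$, put $f(y)=g(\theta_y)$, where

$$g(t)=\big(1-(t-\theta_x)^2\big)^D\prod_{z\in Z}\frac{t-\theta_z}{\theta_x-\theta_z},\qquad c(f)=4^D2^\Delta\prod_{z\in Z}|\theta_x-\theta_z|^{-1}.$$

The polynomial $g$ has degree at most $2D+\Delta$. The absolute values of its coefficients sum to at most $c(f)$.

**Case (B).** Regard each $\theta_y$ as a vector in $\mathbb R^m$. Let $\mathcal V$ be the span of $\mathbb E\theta_x$ and the vectors $\theta_z$, $z\in Z$, so that $\dim\mathcal V\le\Delta$. Let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$. Put

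$$\gamma=\frac{\Pi\theta_x}{\|\Pi\theta_x\|^2},\qquad f(y)=\langle\gamma,\theta_y\rangle,\qquad c(f)=\max(1,\|\gamma\|_1).$$

In both cases, $f(y)$ depends only on the parameters of the states in $\{x,y\}\cup Z$. The price depends only on those in $\{x\}\cup Z$.

Let $\tau=1/(4\Delta)$. Let $\mathbb E^{(x)}$ integrate over $\theta_x$ with all other parameters fixed.

**Lemma 1.** *Let $\eta_0>0$. Take $D$ large enough in case (A), or $m$ large enough in case (B), depending only on $\eta_0,\Delta,\beta$. There is $C_0=C_0(\eta_0,\Delta,\beta)\ge1$ such that, for all $y\ne x$ and all values of the other parameters,*

$$\mathbb E^{(x)}|f(y)|^\tau\le\eta_0,\qquad\mathbb E^{(x)}c(f)^\tau\le C_0.$$

*Proof.* Consider case (A). For every $a\in[0,1]$ we have $\mathbb E^{(x)}|\theta_x-a|^{-1/2}\le3\beta$. Since $2\tau\Delta=\frac12$, Hölder's inequality gives

$$\mathbb E^{(x)}\prod_{z\in Z}|\theta_x-\theta_z|^{-2\tau}\le3\beta.$$

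This proves the bound on the price. Next,

$$|f(y)|\le e^{-D(\theta_y-\theta_x)^2}\prod_{z\in Z}|\theta_x-\theta_z|^{-1},\qquad\mathbb E^{(x)}e^{-2\tau D(\theta_y-\theta_x)^2}\le\beta\sqrt{2/(\tau D)}.$$

By Cauchy–Schwarz, $\mathbb E^{(x)}|f(y)|^\tau\le\sqrt3\,\beta\,(2/(\tau D))^{1/4}$. This is at most $\eta_0$ for large $D$.

Now consider case (B), with $m\ge\max(8,2\Delta)$. For $t\le1$, the ball of radius $\sqrt m$ in $\mathcal V$ is covered by at most $(3/t)^\Delta$ balls of radius $t\sqrt m$. If $\|\Pi\theta_x\|\le t\sqrt m$, then $\theta_x$ lies within $2t\sqrt m$ of one of their centers. A ball of that radius in $\mathbb R^m$ has volume at most $(9t)^m$, and the density of $\theta_x$ is at most $\beta^m$. With $C'=(27\beta)^2$, it follows that

$$\mathbb P^{(x)}\big(\|\Pi\theta_x\|\le t\sqrt m\big)\le(3/t)^\Delta(9\beta t)^m\le(C't)^{m/2}.$$

The last expression is at most $(C't)^4$ when $C't\le1$. Integrating gives $\mathbb E^{(x)}\|\Pi\theta_x\|^{-2}\le2C'^2/m$. Since $\|\gamma\|_1\le\sqrt m/\|\Pi\theta_x\|$, the bound on the price follows.

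Finally, $\langle\Pi\theta_x,\theta_y\rangle=\langle\theta_x-\mathbb E\theta_x,\Pi\theta_y\rangle$ has second moment at most $m$. By Cauchy–Schwarz,

$$\mathbb E^{(x)}|f(y)|^{1/2}\le\big(\sqrt m\cdot2C'^2/m\big)^{1/2}.$$

This tends to zero as $m\to\infty$. Since $\tau\le\frac12$, Jensen's inequality finishes the proof. ∎

The next lemma handles the reuse of the same parameters by many selectors. Put

$$\chi=2\Delta+1,\qquad s=\tau/\chi,\qquad\eta=\eta_0^{1/\chi}.$$

Note that $s$ does not depend on $\eta_0$.

**Lemma 2.** *Let $x_0,\dots,x_k$ be fixed distinct states. Let $f_i$ be the selector for $(x_i,Z_i)$, where the sets $Z_i$ are fixed. For every $\mathcal I\subseteq\{0,\dots,k\}$ and all fixed states $y_i\ne x_i$, not necessarily distinct,*

$$\mathbb E\prod_{i\in\mathcal I}|f_i(y_i)|^s\le\eta^{|\mathcal I|},\qquad\mathbb E\prod_{i=0}^kc(f_i)^s\le C_0^{k+1}.$$

*Proof.* On $\mathcal I$, draw an arc $i\to j$ if $x_j\in Z_i\cup\{y_i\}$. There are no loops, and every out-degree is at most $\Delta$. Every subgraph of the underlying undirected graph therefore has a vertex of degree at most $2\Delta$. Hence the graph has a proper coloring with $\chi$ colors.

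Fix a color class $\mathcal J$, and condition on the parameters of all states outside $\{x_i:i\in\mathcal J\}$. For $i\in\mathcal J$, the factor $f_i(y_i)$ is then a function of $\theta_{x_i}$ alone. These factors are conditionally independent, so Lemma 1 gives $\mathbb E\prod_{i\in\mathcal J}|f_i(y_i)|^\tau\le\eta_0^{|\mathcal J|}$.

Hölder's inequality over the $\chi$ classes gives the first claim. The same argument, with prices in place of the factors, gives the second. ∎

## B Proof for Theorem 1

Let $M$ be either $P$ or its time reversal $\tilde P(x,y)=\pi(y)P(y,x)/\pi(x)$. Both are stochastic and preserve $\pi$. Both have at most $\Delta$ nonzero entries in each row and column.

Let $B_M$ be the matrix $B$ for the chain $M$, with the same sensors. Then $B=B_P$, and $F(u,x)=\pi(x)B_{\tilde P}(x,\overleftarrow u)$, where $\overleftarrow u$ is $u$ reversed. For the first two bounds in (2), it is therefore enough to bound $\sigma_N(B_M)$ from below.

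**Step 1: a track ending at each state.** Put $k=\lfloor\log_\Delta N\rfloor$, so that $k\ge\frac12\log_\Delta N$. Fix a state $x$.

In the strongly connected digraph of (S), fewer than $\Delta^k\le N$ states can be reached from $x$ in fewer than $k$ steps. So there is a shortest path of length $k$ leaving $x$. Likewise, there is one entering $x$. Use the first if $M=P$ and the second if $M=\tilde P$.

We obtain distinct states $x_0,\dots,x_k=x$, which we call the *track*. It does not depend on $\theta$. Define

$$W(j,i)=\prod_{l=j+1}^iM(x_l,x_{l-1}),\qquad W=W(0,k).$$

For $M=\tilde P$ the factors of $\pi$ telescope. In both cases,

$$W(j,i)\ge W\ge\kappa^k\pi_{\min}\ge N^{-b_1},\tag{3}$$

where $b_1$ depends only on $\Delta,\kappa,b$.

Put $Z_0=\emptyset$, and for $i\ge1$ put $Z_i=\{z\ne x_i:M(z,x_{i-1})>0\}$. Then $|Z_i|<\Delta$. Let $f_i$ be the selector for $(x_i,Z_i)$, and let $S_i=\mathrm{diag}(f_i)$. For $0\le j\le k/2$, set

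$$u_j=S_kMS_{k-1}M\cdots MS_j\mathbf 1.$$

**Step 2: some $u_j$ isolates $x$.** Expanding the product gives

$$u_j(z)=\sum_{y_j,\dots,y_k:\ y_k=z}\ \prod_{l=j+1}^kM(y_l,y_{l-1})\prod_{l=j}^kf_l(y_l).$$

In a nonzero term, $y_{l-1}=x_{l-1}$ forces $y_l=x_l$, because $f_l$ vanishes on $Z_l$. Sort the terms by the first index $i$ with $y_i=x_i$. This gives

$$u_j=a_j\mathbf e_x+r_j,\qquad a_j=W(j,k)+\sum_{i=j+1}^kA(j,i)\,W(i,k).\tag{4}$$

Here $r_j$ collects the terms with $y_l\ne x_l$ for every $l$, and

$$A(j,i)=\sum_{\substack{y_j,\dots,y_i:\ y_i=x_i\\ y_l\ne x_l\text{ for }j\le l<i}}\ \prod_{l=j+1}^iM(y_l,y_{l-1})\prod_{l=j}^{i-1}f_l(y_l).$$

Assume that $\Delta\eta\le1$. We use three facts:

- $|\sum_l t_l|^s\le\sum_l|t_l|^s$;
- the entries of $M$ are at most one;
- at most $\Delta^n$ paths of $n$ steps with a given last state have nonzero $M$-weight.

Together with Lemma 2, these give $\mathbb E|r_j(z)|^s\le\Delta^{k-j}\eta^{k-j+1}\le(\Delta\eta)^{k/2}$. By Markov's inequality and a union bound,

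$$\mathbb P\Big(\max_{j\le k/2}\|r_j\|_\infty>\frac W{8N}\Big)\le(k+1)N\,(8N/W)^s(\Delta\eta)^{k/2}.\tag{5}$$

We must also prevent cancellation in $a_j$. Call $j$ *bad* if $|A(j,i)|>3^{-(i-j)}W(j,i)$ for some $i\in(j,k]$. If $j$ is not bad, then (3) and (4) give $a_j\ge W(j,k)/2\ge W/2$.

Suppose that every $j\le k/2$ is bad. Start at $0$ and repeatedly pass to an index that witnesses badness. This produces $0=j_0<j_1<\dots<j_n$ with $k/2<j_n\le k$ and

$$\prod_{l<n}|A(j_l,j_{l+1})|>3^{-k}W.$$

For a fixed sequence, the product of the $A(j_l,j_{l+1})$ expands into at most $\Delta^{j_n}$ terms. Each term contains exactly one factor $f_i(y_i)$ for each $i<j_n$, and $y_i\ne x_i$ in that factor. By Lemma 2, the $s$th moment of the product is at most $(\Delta\eta)^{j_n}\le(\Delta\eta)^{k/2}$. There are at most $2^k$ sequences, so

$$\mathbb P(\text{every }j\le k/2\text{ is bad})\le2^k(3^k/W)^s(\Delta\eta)^{k/2}.\tag{6}$$

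In (5) and (6), the factors in front of $(\Delta\eta)^{k/2}$ are bounded by a power of $N$ whose exponent depends only on $\Delta,\kappa,b$. Since $k\ge\frac12\log_\Delta N$, we can choose $\eta=\eta(\Delta,\kappa,b)$ so that both probabilities are at most $N^{-b-5}$. Through Lemma 1, this choice fixes $D$ or $m_0$, and then $C_0$.

Lemma 2 and Markov's inequality now give a constant $C_2$ such that $\prod_ic(f_i)\le N^{C_2}$, except with probability $N^{-b-5}$. So, except with probability $3N^{-b-5}$, some $j\le k/2$ satisfies

$$a_j\ge\frac W2,\qquad\|u_j-a_j\mathbf e_x\|_\infty\le\frac W{8N},\qquad\prod_{i=j}^kc(f_i)\le N^{C_2}.\tag{7}$$

**Step 3: expressing $u_j$ through observations.** We claim that, on the event (7), there is a function $h$ of $L=\lceil C_1\log N\rceil$ observations with

$$\|B_Mh-u_j\|_\infty\le\frac W{8N},\qquad\|h\|_\infty\le N^{O(1)}.\tag{8}$$

Here $(B_Mh)(z)$ is the mean of $h(Y_{1:L})$ for the chain $M$ with $X_1=z$. The function $h$ may ignore trailing observations.

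In case (B), write $f_i(y)=\langle\gamma_i,\theta_y\rangle$ and take $h=\prod_{i=j}^k\langle\gamma_i,Y_{k-i+1}\rangle$. Then $B_Mh=u_j$ and $\|h\|_\infty\le N^{C_2}$.

In case (A), write $\Theta=\Theta_1$ and work in $\ell^2(\pi)$. There $\Theta$ is a contraction, and so is every stochastic matrix that preserves $\pi$. Put $\rho=1-\kappa^2$. We choose $d\in\{1,2\}$ so that $R=I-M^d$ has norm at most $\rho$.

- If the holding probabilities are at least $q=\frac12+\kappa$, take $d=1$. Then $M=qI+(1-q)Q$, where $Q$ is stochastic and preserves $\pi$. So $R=(1-q)(I-Q)$ has norm at most $1-2\kappa\le\rho$.
- In the reversible case, take $d=2$. The bound follows from the spectral theorem.

In both cases,

$$\Theta=\sum_{l\ge0}\Theta M^dR^l.\tag{9}$$

Expand the polynomials that define the selectors. Then $u_j$ is a linear combination of vectors $\omega\mathbf 1$, with total absolute coefficient at most $N^{C_2}$. Each $\omega$ is a word with at most $k$ letters $M$ and at most $n=(2D+\Delta)(k+1)$ letters $\Theta$.

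In each word, substitute (9) for every $\Theta$, with indices $l_1,l_2,\dots$. Keep only the terms with $|l|:=l_1+l_2+\cdots\le\Lambda$. For one word, the discarded part has $\ell^2(\pi)$ norm at most

$$\sum_{|l|>\Lambda}\rho^{|l|}\le\rho^{\Lambda/2}(1-\sqrt\rho)^{-n}.$$

The total error in the supremum norm is thus at most

$$\pi_{\min}^{-1/2}N^{C_2}\rho^{\Lambda/2}(1-\sqrt\rho)^{-n}.$$

Since $n=O(\log N)$, an integer $\Lambda=O(\log N)$ makes this at most $N^{-b_1}/(8N)$. By (3), that is at most $W/(8N)$.

For each word, at most $2^{n+\Lambda}$ multi-indices are kept. Expanding the powers of $R$ turns each of them into at most $2^\Lambda$ signed words. These words have at most $k+2n+2\Lambda$ letters $M$, and every $\Theta$ in them is followed by an $M$.

Choose $C_1$ so that $L>k+2n+2\Lambda$. Because $M\mathbf 1=\mathbf 1$, each such word applied to $\mathbf 1$ has the form

$$\Theta^{e_1}M\Theta^{e_2}M\cdots M\Theta^{e_L}\mathbf 1,\qquad e_i\in\{0,1\}.$$

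This vector is $B_M$ applied to the function $\prod_{i:e_i=1}Y_i(1)$. Summing these functions with their coefficients gives $h$ with $\|h\|_\infty\le N^{C_2}2^{n+2\Lambda}=N^{O(1)}$. This proves (8).

**Step 4: conclusion.** There are $2N$ choices of $(M,x)$. So (7) holds for all of them, except with probability $6N^{-b-4}\le N^{-b}/2$.

On that event, fix $M$. Let $G$ be the matrix whose column $x$ is the function $h/a_j$ constructed for $x$. It has $2^{mL}=N^{O(1)}$ rows, and its entries have size $N^{O(1)}$. Hence $\|G\|\le N^{O(1)}$.

By (7) and (8), every entry of $B_MG-I$ has modulus at most $1/(2N)$. Therefore $\|B_MG-I\|\le\frac12$, and

$$\sigma_N(B_M)\ge\frac1{2\|G\|}\ge N^{-O(1)}.$$

Finally, (R) gives $\mathbb P(\min_{x\ne y}|\theta_x(1)-\theta_y(1)|<t)\le\beta N^2t$. Taking $t=N^{-b-2}/(2\beta)$ completes the proof. ∎

## C Proof for Theorem 2

**Sampling error.** Let $g$ be a function on the states with values in $[0,1]$. Fix a state $z$, with hitting time $\tau_z$, and put

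$$\varphi(x)=\mathbb E_x\sum_{t<\tau_z}\big(g(X_t)-\pi g\big).$$

Then $\|\varphi\|_\infty\le N^b$ and $(I-P)\varphi=g-\pi g$. Away from $z$ this is the Markov property, and at $z$ it is the cycle formula for $\pi$. Telescoping gives, for every $n$,

$$\Big\|\sum_{t<n}P^t(g-\pi g)\Big\|_\infty\le2N^b.\tag{10}$$

Let $\psi_t$ indicate that $Y_{t:t+2L}$ lies in a given set, and take $g(x)=\mathbb E_x\psi_0$. Expand the square of $\sum_{t<n}(\psi_t-\pi g)$. Pairs of overlapping windows contribute at most $n(4L+1)$. For the other pairs, fix the earlier window, condition on the history up to the first state after it, and apply (10). This gives

$$\mathbb E\Big(\frac1n\sum_{t<n}\psi_t-\pi g\Big)^2\le\frac{4L+1+4N^b}n.$$

There are $N^{O(1)}$ estimated entries in (1). Let $\nu$ be the Euclidean norm of the vector of all their errors. For any fixed $C_3$, Markov's inequality gives $\nu\le\varepsilon N^{-C_3}$ with probability at least $1-\delta$, once $T\ge N^C/(\varepsilon^2\delta)$ for a suitable $C$.

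It remains to show that, for $C_3$ large, the output error is at most $N^{O(1)}\nu$, with an exponent independent of $C_3$.

**Step 2 of the algorithm.** We have $\|P^{-1}\|\le N^{O(1)}$. Under (B) this is assumed. Under (A) it follows from $P^{-1}=P^{d-1}\sum_lR^l$ and the bound on $\pi_{\min}$. So (1) and (2) give $\sigma_N(H)\ge N^{-O(1)}$.

By Weyl's inequality, both $U^T\hat HV$ and $U^THV$ have least singular value at least $\sigma_N(H)-2\nu\ge\sigma_N(H)/2$.

Put $\Phi=U^TF$. Then $U^THV=\Phi\cdot PBV$, with $\|\Phi\|\le1$ and $\|PBV\|\le\sqrt N$. Hence $\|\Phi^{-1}\|\le N^{O(1)}$.

Define $K_a$ and $J_a$ from the exact probabilities, using the same $U$ and $V$. By (1),

$$K_a=\Phi P\Theta_a\Phi^{-1},\qquad J_a=\Phi\Theta_a\Phi^{-1}.$$

All matrices that are multiplied, and all inverses that are taken, have norm $N^{O(1)}$. So $\hat K_a$ and $\hat J_a$ are within $N^{O(1)}\nu$ of $K_a$ and $J_a$.

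**Steps 3 and 4 of the algorithm.** Write $\Phi^{-1}\hat J_1\Phi=\Theta_1+E$, where $\|E\|\le N^{O(1)}\nu$. Let $g_*\ge N^{-O(1)}$ be the smallest gap between diagonal entries of $\Theta_1$.

For $C_3$ large, the Gershgorin discs of $\Theta_1+E$ lie within $g_*/4$ of these entries. Each disc contains exactly one eigenvalue, which is real because the matrix is real.

Let $v$ be an eigenvector for the eigenvalue in disc $x$. For $y\ne x$, the eigenvalue equation gives $|v(y)|\le2\|E\|\|v\|/g_*$. Up to the scaling of its columns, the eigenvector matrix of $\hat J_1$ is therefore $\Phi(I+E')$, with $\|E'\|\le N^{O(1)}\nu$.

The scaling factors chosen in Step 3 are the entries of $(I+E')^{-1}\Phi^{-1}U^T\hat\mu$. Since $U^T\mu=\Phi\mathbf 1$, they are within $N^{O(1)}\nu$ of one. Thus $\hat\Phi=\Phi(I+E'')$, with $\|E''\|\le N^{O(1)}\nu$.

Step 4 therefore returns $P$ and $\theta$ with error $N^{O(1)}\nu$. Projection and clipping do not increase the Euclidean error, and passing to $\ell^1$ costs only a factor $N^{O(1)}$.

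All the relevant singular values and spectral gaps are inverse polynomial. It is therefore enough to compute the factorizations to accuracy $\varepsilon N^{-O(1)}$, which takes polynomial time. ∎

## D Proof for Theorem 3

We combine the entropy bound for prediction from a finite window [17] with the principle that observability implies filter stability [20]. Theorem 1 makes that principle quantitative.

**Forgetting.** For the stationary chain, let $\alpha_n$ be the law of $X_n$ given $(X_0,Y_{1:n})$. Let $\bar\alpha_n$ be its law given $Y_{1:n}$ alone. Take $w=JL$ for an integer $J$. The chain rule for mutual information gives

$$\sum_{j=0}^{J-1}I\big(X_0;Y_{jL+1:(j+1)L}\mid Y_{1:jL}\big)\le\log N.$$

For some $n=jL<w$, the corresponding term is at most $(\log N)/J$. The two conditional laws of $Y_{n+1:n+L}$ are $\alpha_nPB$ and $\bar\alpha_nPB$. By Pinsker's inequality,

$$\mathbb E_\pi\|\alpha_n-\bar\alpha_n\|_1\le\frac{\sqrt N}{\sigma_N(PB)}\sqrt{\frac{2\log N}J}=:\zeta.$$

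By (2) and the bound on $\|P^{-1}\|$, we have $\zeta\le N^{O(1)}J^{-1/2}$.

Now take any initial law and any $t\ge n$. Let $\bar p_t$ be $\bar\alpha_n$ evaluated at $Y_{t-n+1:t}$. By the Markov property, $p_t$ is the conditional expectation of $\alpha_n(X_{t-n},Y_{t-n+1:t})$ given $Y_{0:t}$. The law of $(X_{t-n},Y_{t-n+1:t})$ has density at most $1/\pi_{\min}$ with respect to its stationary law. Jensen's inequality gives

$$\mathbb E\|p_t-\bar p_t\|_1\le\zeta/\pi_{\min}.\tag{11}$$

**Restarting.** For $t>T+w$, the reported filter was started at a time $t_0>T$ with $w\le t-t_0<2w$. Let $\mathbb E'$ refer to the true model started uniformly at time $t_0$. Let $p'_t$ be the exact filter of that model. By (11),

$$\mathbb E'\|p'_t-\bar p_t\|_1\le\zeta/\pi_{\min}.$$

**Estimated parameters.** Fix estimates that have accuracy $\varepsilon'$ in the sense of Theorem 2. From a uniform start, the true and estimated laws of $(X_t,Y_{t_0:t})$ differ by at most $6w\varepsilon'$ in $\ell^1$. Indeed, there are at most $2w$ transitions, each contributing $\varepsilon'$, and at most $2w$ emissions, each contributing $2\varepsilon'$.

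The mean $\ell^1$ distance between two conditional laws is at most twice the distance between the joint laws. Hence

$$\mathbb E'\|\hat p_t-p'_t\|_1\le12w\varepsilon'.$$

The estimates are determined by $Y_{0:T}$. Given $Y_{0:T}$, the actual law of $Y_{t_0:t}$ has density at most $N$ with respect to its law under the uniform start. Combining the three bounds, and allowing for the failure probability $\delta$ in Theorem 2, we obtain

$$\mathbb E\|\hat p_t-p_t\|_1\le\frac{(N+1)\zeta}{\pi_{\min}}+12Nw\varepsilon'+2\delta.$$

Choose $J=\lceil N^C/\varepsilon^2\rceil$ so that the first term is at most $\varepsilon/3$. Then take $\varepsilon'=\varepsilon/(36Nw)$ and $\delta=\varepsilon/6$. The sum is at most $\varepsilon$ for every $t>T+w$, and Theorem 2 applies with some $T\le(N/\varepsilon)^{O(1)}$.

At most two filters run at any time, and each update takes $O(N^2)$ operations. ∎
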